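# The Feedback Cost of Delay Optimal Secrecy in a Two-Relay Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a finite message through two relays that must learn nothing about it, and the source-to-relay links erase whole blocks in an arbitrary pattern. Basciftci and Koksal showed that if each relay reports its link state after every block, the message can be delivered in the first usable block after the genie-aided delay. We study how far this feedback can be reduced, under perfect secrecy and zero error, when each relay reports only on its own link. Feedback is measured by the logarithm of the number of possible feedback sequences, timing included.

Consider $T$ blocks of $N$ bits, and require delivery within a fixed number $E$ of usable blocks after the genie-aided delay. If $N\ge T$, the least feedback rate per relay tends to $\log_2\lambda$ as $T\to\infty$, where $\lambda^E=\lambda^{E-1}+1$. This is one bit per block for $E=1$ and about $0.694$ for $E=2$. We also find the exact rate when the genie must send a longer message. Short blocks behave differently. If $2^N=o(T)$ and the message is longer than one block, the rate tends to one for every fixed $E$. With $N$ a large enough multiple of $\log T$, any positive rate allows a bounded $E$.

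## I. Introduction

Feedback is what makes secrecy possible over links that have no statistical description. Without it, the source cannot rule out that a single relay has heard everything the destination has. It is therefore natural to ask how much feedback a given delay requires.

We consider the network of Basciftci and Koksal [1]. A source broadcasts one packet per block to two untrusted relays, which forward what they receive over noiseless wires. Call a block an *on block* if at least one relay receives it. For a message of $k$ packets, [1] finds the optimal delay $D_k$ of a source that knows the erasures in advance. It also shows that a source that learns both link states after every block can finish in the first on block after $D_k$. This takes one feedback bit per relay per block. No lower bound on the feedback is given there, and we know of none in later work on this network.

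We allow the source $E$ on blocks after $D_{k+\Delta}$, so that [1] is the case $(E,\Delta)=(1,0)$. The difficulty is that the source need not learn the erasure pattern. It need not even learn whether secret delivery has become possible. A lower bound must therefore handle arbitrary summaries of the link states, sent at arbitrary times. We prove the following, with $k$, $E$ and $\Delta$ fixed and $T\to\infty$.

- For $N\ge T$, the least feedback rate per relay tends to $\log_2\lambda$, where $\lambda^{-g}+\lambda^{-h}=1$ for explicit integers $g,h$ depending on $(E,\Delta)$. The converse holds for every $N$ and for nonlinear randomized encoders. In particular, the feedback rate of [1] is optimal for its delay. For $\Delta=0$, it is optimal to acknowledge every $E$-th received packet (Theorem 1).
- If the message is longer than one packet and $2^N=o(T)$, the least rate tends to one, whatever $E$ and $\Delta$ are (Theorem 2).
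- The logarithmic scale of this threshold is correct. Any positive rate is achievable with $\Delta=0$, a constant $E$ and $N=O(\log T)$, where the constants depend on $k$ and the rate (Theorem 3).

*Related Work:* The closest work is [1]. Czap, Prabhakaran, Fragouli and Diggavi [2] find secret-message capacities of i.i.d. broadcast erasure channels in which every packet is acknowledged. Sahai [3] studies delay with unreliable feedback on random erasure channels, without secrecy. Langberg and Sabag [4] compare rateless codes with a code that knows the state sequence, also without secrecy.

Several of our tools are standard. For fixed feedback, the encoder in Section III is a ramp version of multilevel threshold secret sharing [5], whose online form is known as dynamic threshold sharing [6]. Its coefficients are chosen by avoiding subspaces, as in generic network codes [7]. The relay rule resembles credit-based flow control [8] and the interval tracking used in data-rate theorems [9]. The quantity $\log_2\lambda$ is Shannon's capacity of a noiseless channel whose two symbols last $g$ and $h$ time units [10]. Theorem 2 combines Plotkin's double counting [11] with a shattering argument of a kind familiar from one-way communication complexity [12]. The main new step is the converse of Theorem 1, which follows chains of nested erasure patterns through an arbitrary feedback protocol.

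## II. System Model and Problem Formulation

There are $T$ blocks. In block $t$ the source sends a packet $X(t)$ of $N$ bits, and we write $q=2^N$. Relay $j\in\{1,2\}$ receives the packet if $s_j(t)=1$ and nothing if $s_j(t)=0$. Its whole observation is $Z_j$. The destination sees the states and receives the packets of the on blocks. The state sequence $s$ is arbitrary and does not depend on the packets. As in [1], an *on-off* block reaches only relay 1 and an *off-on* block reaches only relay 2.

The message $W$ consists of $NR_s\ge1$ uniform bits, and $k=\lceil R_s\rceil$. Let $c_j(t)$ be the number of packets relay $j$ has received by the end of block $t$, and let $y(t)$ be the number of on blocks up to $t$. The differences $y(t)-c_1(t)$ and $y(t)-c_2(t)$ count the off-on and on-off blocks. Define

$$D_m=\min\{t:\ y(t)-c_j(t)\ge m\ \text{ for } j=1,2\}.$$

By [1, Theorem 1], $D_m$ is the optimal genie-aided delay for a message of $m$ packets.

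At the end of block $t$, relay $j$ sends the source a feedback symbol, which may be any deterministic function of $s_j(1),\dots,s_j(t)$. Silence counts as a symbol. The first $t$ symbols form the relay's *record* of length $t$. The packet $X(t)$ is any function of $W$, private randomness, and the two records of length $t-1$. The destination sends no feedback.

Let $M_j(t)$ be the number of distinct records of length $t$ that relay $j$ can produce. Its *feedback rate* is

$$\rho_j=\frac1T\log_2 M_j(T-1).$$

Thus a relay may speak in any block, but it is charged for the information in its timing. Silencing the relays after delivery would not reduce $M_j$, because every record occurs on a sequence with $s_1=s_2$, where secret delivery is impossible.

**Definition 1.** Let $E\ge1$ and $\Delta\ge0$ be integers. An *$(E,\Delta)$-code* consists of feedback functions and an encoder such that, for every state sequence:

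1. $H(W\mid Z_j)=NR_s$ for $j=1,2$;
2. if the $E$-th on block after block $D_{k+\Delta}$ occurs by time $T$, then the destination can recover $W$ without error at the end of that block.

The one-block delayed strategy of [1] is a $(1,0)$-code with $M_j(t)=2^t$. A positive $\Delta$ excuses the code from delivering on sequences that only barely permit secrecy.

Both of our constructions are linear over $\mathbb F_q$. We pad $W$ with random bits to $k$ field symbols and use independent uniform field symbols as *keys*. The packet $X(t)$ is the value of a linear form $v_t$ in these variables. The form is a fixed, publicly known function of the records. Let $V_0$ be the span of the $k$ message variables. For a set $A$ of blocks, let $\langle A\rangle$ be the span of $\{v_t:t\in A\}$. We use three elementary facts.

- **(F1)** A finite vector space over $\mathbb F_q$ is not a union of $q$ or fewer proper subspaces. Indeed, each holds at most a $1/q$ fraction of the vectors, and all contain zero.
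- **(F2)** If the forms a relay receives are linearly independent modulo $V_0$, its packets are uniform given the message, so it learns nothing.
- **(F3)** The destination can decode once the span of its received forms contains $V_0$.

## III. The Optimal Feedback Rate with Long Blocks

In this section we determine the least number of records up to a factor that does not depend on $T$ or $N$.

**Theorem 1.** *Let*

$$g=\min\Big\{\Delta+1,\ \Big\lfloor\frac{E+\Delta+1}{2}\Big\rfloor\Big\},\qquad h=E+\Delta+1-g,$$

*and let $\lambda>1$ solve $\lambda^{-g}+\lambda^{-h}=1$.*

*(a) If $N\ge T$, there is an $(E,\Delta)$-code with $M_j(t)\le\lambda^t$ for $j=1,2$ and all $t<T$.*

*(b) For every $N$, every $(E,\Delta)$-code has $M_j(t)\ge\lambda^{\,t-(2k+2\Delta+E-2)}$ for $j=1,2$ and all $t<T$.*

*Hence, for fixed $k,E,\Delta$ and $N\ge T\to\infty$, the least feedback rate of each relay tends to $\log_2\lambda$.*

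Some values of $\log_2\lambda$ are given below.

| | $E=1$ | $E=2$ | $E=3$ | $E=4$ |
|---|---|---|---|---|
| $\Delta=0$ | 1 | 0.694 | 0.551 | 0.465 |
| $\Delta=1$ | 0.694 | 0.500 | 0.406 | 0.347 |
| $\Delta=2$ | 0.500 | 0.406 | 0.333 | 0.288 |

For $\Delta=0$ we have $\lambda^E=\lambda^{E-1}+1$. This gives the golden ratio at $E=2$, and a rate asymptotic to $(\log_2E)/E$ for large $E$. For $E=1$ and even $\Delta$, the rate is $2/(\Delta+2)$.

The feedback strategy is Algorithm 1. Each relay maintains an *allowance* $b_j$, which bounds the number of packets it can have received, and acknowledges when the allowance must be raised. The source mixes the message with as many keys as the larger allowance. For $\Delta=0$, the relay simply acknowledges every $E$-th packet it receives.

> **Algorithm 1: Feedback strategy of relay $j$**
>
> 1. Set $b_j\leftarrow h$ and wait $h$ blocks.
> 2. If $b_j-c_j\ge g$, stay silent and wait $g$ blocks. Otherwise send an acknowledgment, set $b_j\leftarrow b_j+h$, and wait $h$ blocks.
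> 3. Return to step 2.

*Proof.* Note that $1\le g\le h$ and $g+h=E+\Delta+1$. We prove achievability first.

**Number of records.** A record of length $t$ is determined by the decisions taken in step 2 up to the end of block $t$. These decision sequences form a prefix-free set, since the decisions so far determine the time of the next one.

Give the two decisions probabilities $\lambda^{-g}$ and $\lambda^{-h}$, independently at each step. A sequence whose waits in step 2 total $w$ then has probability $\lambda^{-w}$. Its next decision is due at time $h+w\le t+h$, so $w\le t$. The probabilities of a prefix-free set sum to at most one, so $M_j(t)\le\lambda^t$.

**Encoder.** Let $b_j(t)$ be the allowance in force during block $t$. It is a multiple of $h$, and the source knows it before that block. No wait is longer than the unused allowance at its start. The allowance rises only when at most $g-1\le\Delta$ of it is unused. Therefore

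$$c_j(t)\le b_j(t), \tag{1}$$

$$b_j(t+1)\le c_j(t)+g+h-1=c_j(t)+E+\Delta, \tag{2}$$

$$b_j(t+1)>b_j(t)\ \Longrightarrow\ b_j(t)\le c_j(t)+\Delta. \tag{3}$$

Put $b(t)=\max_j b_j(t)$, and let $V_t$ be spanned by $V_0$ and the first $b(t)$ keys. The source chooses $v_t\in V_t$ outside every proper subspace of $V_t$ of the form $\langle A\rangle$ or $V_0+\langle A\rangle$, with $A\subseteq\{1,\dots,t-1\}$. There are at most $2^t\le q$ such subspaces, so (F1) allows this.

**Secrecy.** Suppose relay $j$ receives block $t$, and let $A$ be its earlier receptions. By (1), $|A|<b(t)$. Thus $V_0+\langle A\rangle$ is a proper subspace of $V_t$, and $v_t$ lies outside it. The relay's forms are therefore independent modulo $V_0$, and (F2) applies.

**Delay.** Until the destination can decode, its span is a proper subspace of $V_t$, so every on block raises its dimension by one. Hence it can decode by any time $t$ with

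$$y(t)\ge k+b(t). \tag{4}$$

Write $D=D_{k+\Delta}$, and let $t^*$ be the $E$-th on block after $D$. For $t\ge D$ and both $j$, we have $y(t)\ge c_j(t)+k+\Delta$.

Suppose $b(t+1)>b(t)$ for some $D\le t<t^*$. Then some relay has $b_j(t)\le b(t)<b_j(t+1)=b_j(t)+h$. These numbers are multiples of $h$, so $b_j(t)=b(t)$. By (3), $b(t)\le c_j(t)+\Delta\le y(t)-k$, which is (4).

Otherwise $b(t^*)=b(D+1)$, and (2) gives

$$b(t^*)\le\max_jc_j(D)+E+\Delta\le y(D)+E-k=y(t^*)-k.$$

This is again (4), and part (a) follows.

We next prove the converse. By symmetry it suffices to treat relay 1.

**Step 1: Patterns that the feedback must separate.** Start the state sequence with $k+\Delta$ on-off blocks followed by $k-1$ off-on blocks. This prefix has length $n_0=2k+\Delta-1$. Part (b) is trivial for $t<n_0$, so let $t=n_0+n<T$. For $a\in\{0,1\}^n$, let $\phi(a)$ be the record of relay 1 when its states after the prefix are $a$. Order binary strings coordinatewise.

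*Claim. Suppose $a\le a'$, the two strings differ in at least $\Delta+1$ positions, and both end in $E-1$ ones. Then $\phi(a)\ne\phi(a')$.*

Suppose instead that $\phi(a)=\phi(a')$. Compare two continuations of the prefix. In the first, relays 1 and 2 have states $a1$ and $a'1$. In the second, both have states $a'1$. The records of length $t$ are the same in the two cases, so the source sends the same $t+1$ packets. The on blocks are also the same, so the destination receives the same packets.

In the first case, $D_{k+\Delta}$ precedes the last $E$ blocks, and those are all on blocks. Hence the destination's packets determine $W$. In the second case, relay 1 holds all but $k-1$ of those packets. Thus $H(W\mid Z_1)\le(k-1)N<NR_s$, which contradicts secrecy and proves the claim.

**Step 2: Growing chains of patterns.** The *age* of a string is its number of trailing ones. For each $n$ we construct chains in $\{0,1\}^n$ called *cells*. The members of a cell share one record, and different cells have different records.

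At depth zero, the only cell consists of the empty string. Given a cell $a_1>\dots>a_m$, form its *extension*

$$a_11>a_21>\dots>a_m1>a_m0.$$

Partition the extension according to $\phi$. The parts are cells of the next depth. Parts of different extensions have different records, because a record determines its prefixes. So $M_1(n_0+n)$ is at least the number of cells of depth $n$.

By induction, ages strictly decrease along every cell and every extension. In a cell, $a_i$ differs from $a_1$ in at least $i-1$ positions. The claim therefore gives:

$$\text{in a cell, every member after the first }\Delta+1\text{ has age at most }E-2. \tag{5}$$

For $E=1$ this means that there are no such members. In all cases a cell has at most $\Delta+E=g+h-1$ members.

Call a nonempty chain *admissible* if its ages strictly decrease and every member after the first $\Delta+1$ has age at most $E-1$. Such a chain has at most $g+h$ members. Extensions of cells are admissible by (5), and so are nonempty subchains of admissible chains.

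**Step 3: A weight that grows by the factor $\lambda$.** For an admissible chain $C$ with ages $\alpha_1>\dots>\alpha_m$, define

$$\Phi(C)=\begin{cases}\lambda^{m-g}, & E\le\Delta,\\[4pt] \lambda^{-(g-m)^+}+(\lambda-1)\displaystyle\sum_{i>g}\lambda^{\alpha_i}, & E\ge\Delta+1,\end{cases}$$

where $x^+=\max\{x,0\}$. In the first case $g=\lfloor(g+h)/2\rfloor$. In the second, $g=\Delta+1$ and $h=E$. The two formulas agree when $m\le g$.

Extending a cell multiplies its weight by exactly $\lambda$. This is immediate if $E\le\Delta$ or $m<g$. Otherwise every age increases by one and a term of age zero joins the sum. The new weight is then $1+\lambda(\Phi-1)+(\lambda-1)=\lambda\Phi$.

We now show that splitting never lowers the total weight. That is, if an admissible chain $C$ is partitioned into subchains $C_1,C_2$ of sizes $1\le m_1\le m_2$, then

$$\Phi(C_1)+\Phi(C_2)\ge\Phi(C). \tag{6}$$

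First suppose $E\le\Delta$ or $m\le g$. All three weights are then given by the first formula, and we have $m_1\le g$ and $m_1+m_2\le g+h$. The function $x\mapsto\lambda^{-x}+\lambda^{x-g-h}$ decreases for $x\le(g+h)/2$, so

$$\lambda^{-m_1}+\lambda^{-m_2}\ge\lambda^{-m_1}+\lambda^{m_1-g-h}\ge\lambda^{-g}+\lambda^{-h}=1.$$

Multiplying by $\lambda^{m-g}$ gives (6).

Now suppose $E\ge\Delta+1$ and $m>g$. Call the members of a chain after its first $g$ its *tail*. Put $d_i=(g-m_i)^+$ and $d=d_1+d_2$. The tail of $C_i$ has $m_i-g+d_i$ members and lies in the tail of $C$. So exactly $g-d$ members of the tail of $C$ belong to neither smaller tail. Their ages are distinct and at most $h-1$, so their contribution to $\Phi(C)$ is at most

$$(\lambda-1)\sum_{i=1}^{g-d}\lambda^{h-i}=\lambda^h-\lambda^{h-g+d}\stackrel{(a)}{=}1-\lambda^{h-g}(\lambda^d-1)\stackrel{(b)}{\le}2-\lambda^d.$$

Here $(a)$ uses $\lambda^h=\lambda^{h-g}+1$, and $(b)$ uses $h\ge g$. Consequently

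$$\Phi(C_1)+\Phi(C_2)-\Phi(C)\ge\lambda^{-d_1}+\lambda^{-d_2}+\lambda^{d_1+d_2}-3\ge0,$$

by the inequality of arithmetic and geometric means. This proves (6). Repeating it covers partitions into any number of parts.

**Step 4: Counting cells.** The initial cell has weight $\lambda^{1-g}$, so the cells of depth $n$ have total weight at least $\lambda^{n+1-g}$.

Each cell has weight at most $\lambda^{h-1}$. For $E\le\Delta$, this follows from $m\le g+h-1$. For $E\ge\Delta+1$, property (5) bounds the weight by $1+(\lambda-1)\sum_{i=0}^{h-2}\lambda^i=\lambda^{h-1}$. Hence

$$M_1(n_0+n)\ge\lambda^{n+2-g-h}=\lambda^{n-(E+\Delta-1)}.$$

Substituting $n=t-n_0$ proves part (b). ∎

*Remark 1.* Suppose the relays can hear each other, so that a feedback symbol may also depend on all earlier symbols. Let $\phi(a)$ be the joint record when both relays have states $a$ after the prefix. If $\phi(a)=\phi(a')$, induction on the symbols shows that the pair of states $(a,a')$ produces that same record. The converse then applies unchanged to the number of joint records. Such interaction can therefore save at most half of the total rate $2\log_2\lambda$.

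*Remark 2.* The condition $N\ge T$ is used to make one code work for all state sequences at once. On a given sequence, the proof needs only three subspaces per block to be avoided. So, for any $N$, public uniformly random forms $v_t\in V_t$ meet both requirements of Definition 1 on that sequence with probability at least $1-3T2^{-N}$.

## IV. On the Feedback Rate with Short Blocks

The strategies of [1] work for every block length. In this section we show that the savings of Theorem 1 do not, and we find the order of the block length at which savings begin. Let $H_2$ denote the binary entropy function.

**Theorem 2.** *Let $R_s>1$. Put $n=T-E-k-\Delta$ and $d=2^{N+1}(k+\Delta)$, and suppose $d\le n/2$. Then every $(E,\Delta)$-code satisfies*

$$\log_2M_j(T-1)\ge n\big(1-H_2(d/n)\big),\qquad j=1,2.$$

*In particular, if $k$ and $\Delta$ are fixed, $2^N=o(T)$ and $E=o(T)$, then $\rho_j\to1$.*

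The reason is that compressed feedback leaves the source ignorant of a large set of blocks. The packets in those blocks must then form an erasure code that is too long for its alphabet.

We use the Sauer–Shelah lemma [13]. A family $\mathcal B\subseteq\{0,1\}^n$ *shatters* a set $S$ of positions if every binary pattern on $S$ occurs in $\mathcal B$. The lemma states that if no set of more than $d$ positions is shattered, then $|\mathcal B|\le\sum_{i\le d}\binom ni$.

*Proof.* By symmetry, take $j=2$. Consider the state sequences $0^{k+\Delta}u\,0^E$ of relay 2, with $u\in\{0,1\}^n$, and identify the positions of $u$ with their blocks. Let $\mathcal B$ be the set of all $u$ that produce one given record of length $T-1$. Suppose $\mathcal B$ shatters a set $S$ with $|S|\ge k+\Delta$.

Let relay 1 receive exactly the blocks outside $S$. The transmitted packets and $Z_1$ are then the same random variables for all $u\in\mathcal B$.

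Take any $S'\subseteq S$ of size $k+\Delta$, and choose $u\in\mathcal B$ whose ones in $S$ are exactly $S'$. For this state sequence, $D_{k+\Delta}\le T-E$ and the last $E$ blocks are on blocks. Hence $W$ is determined by $Z_1$ and the packets in $S'$.

Fix a value $z$ of $Z_1$ that has positive probability. By perfect secrecy, every message is possible given $z$. Since $R_s>1$, there are at least $2q$ messages. For each of $2q$ messages, choose a value of $(X(t))_{t\in S}$ that has positive probability jointly with that message and $z$. By the previous paragraph, any two of these words agree in at most $k+\Delta-1$ positions.

In each position the $2q$ words take at most $q$ values, so at least $q$ pairs of words agree there. Counting agreements gives

$$q\,|S|\le\binom{2q}{2}(k+\Delta-1),$$

so $|S|\le d$. The lemma now gives $|\mathcal B|\le\sum_{i\le d}\binom ni\le2^{nH_2(d/n)}$. The sets $\mathcal B$ partition $\{0,1\}^n$, and the bound follows. ∎

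Thus, for $R_s>1$ and fixed $k,E,\Delta$, any rate bounded away from one requires $N\ge\log_2T-O(1)$. The next result shows that a constant multiple of $\log_2T$ is enough for arbitrarily small rates.

**Theorem 3.** *Let $\ell\ge k$ be an integer, and put $B=\ell^2+2\ell$ and $Q=4kB$. If $N\ge Q\log_2T+2$, there is a $\big((k+1)B,\,0\big)$-code with*

$$\log_2M_j(T-1)\le\Big\lceil\frac{T}{\ell^2}\Big\rceil(3\ell+1)\log_2(\ell^2+1),\qquad j=1,2.$$

The limiting rate is $O((\log\ell)/\ell)$. The source works in epochs and discards the keys of all but a bounded number of them. This leaves only polynomially many subspaces to avoid.

*Proof.* We describe the feedback, the epochs and the encoder, and then check secrecy and delay.

**Feedback.** Divide time into frames of $\ell^2$ blocks. A relay acknowledges its $i$-th reception in a frame if $i\le2\ell$ or $\ell$ divides $i$. At the end of the frame, it reports its number of receptions in that frame. There are at most $3\ell$ acknowledgments per frame, and hence at most $(\ell^2+1)^{3\ell+1}$ records per frame. This gives the stated bound.

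Call a block *clear* if fewer than $2\ell$ on blocks precede it in its frame. Every reception in a clear block is acknowledged. So the source knows in advance whether block $t$ is clear. If it is, the source knows $c_j(t-1)$ before the block and $c_j(t)$ after it. Before any other block, it has an upper bound on $c_j(t-1)$ that is too large by at most $\ell-1$.

**Epochs.** The source divides time into consecutive epochs, each of which ends at a clear block. Consider an epoch that starts after block $\theta$. Put $n_j(t)=c_j(t)-c_j(\theta)$ and $n(t)=\max_jn_j(t)$.

Before block $t$, the source computes an upper bound on $n(t-1)+1$. This bound is exact if $t$ is clear, and otherwise too large by at most $\ell-1$. Let $r(t)$ be the largest such bound so far in the epoch. Then

$$n(t)\le r(t)\le n(t-1)+\ell. \tag{7}$$

The epoch ends at its first clear block with $n(t)=r(t)$.

Let $t_0$ be the first block of the epoch that begins a frame, if there is one. If the epoch is still open after $2\ell$ on blocks counted from $t_0$ inclusive, the source *halts* and sends nothing further. Every epoch therefore contains fewer than $B$ on blocks.

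All blocks of the epoch from $t_0$ onward are clear. For such a block $t>t_0$, we have $n(t-1)<r(t-1)$, since the epoch did not end at $t-1$. Hence $r(t)=r(t-1)$. So if the source halts at $t$, the number of on blocks in that epoch is at least

$$n(t_0-1)+2\ell\ge r(t_0)+\ell\ge r(t)+k. \tag{8}$$

**Encoder.** For a completed epoch $e$, let $n_{j,e}$ and $y_e$ count the receptions of relay $j$ and of the destination. Put $n_e=\max_jn_{j,e}$, which is the final value of $r$ in that epoch. Each epoch also has a flag $\epsilon_e\in\{0,1\}$, set in Algorithm 2. With sums over the epochs completed so far, define

$$U_j=\sum_e(n_e-n_{j,e}),\qquad G=\sum_e(y_e-n_e),\qquad P=\sum_e\epsilon_e.$$

All terms are nonnegative. The source knows $U_1$, $U_2$ and $P$, and does not need $G$.

> **Algorithm 2: Encoding strategy for one epoch**
>
> 1. Set $\epsilon=1$ if $P<\min\{U_1,U_2,k\}$, and $\epsilon=0$ otherwise. Let $V^{\mathrm{old}}$ be spanned by $V_0$ and the keys of all earlier epochs.
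> 2. Before block $t$, draw fresh keys until this epoch has $r(t)-\epsilon$ of them. Let $V_t$ be spanned by $V_0$, these keys, and the keys of the earlier epochs that were kept.
> 3. Send $v_t\in V_t$, chosen outside each of $\langle A\rangle$, $V_0+\langle A\rangle$ and $V^{\mathrm{old}}+\langle A\rangle$ that does not contain $V_t$, for every set $A$ of at most $Q$ earlier blocks.
> 4. When the epoch ends, *keep* it if $\epsilon=1$ or if it increased $\min\{U_j,k\}$ for some $j$. Otherwise *drop* it.

Step 3 is possible by (F1), since it excludes at most $3T^Q\le q$ proper subspaces of $V_t$. At most $3k$ epochs are kept. Throughout an epoch with flag $\epsilon$, steps 1 and 4 give

$$P+\epsilon\le\min\{U_j,k\}\le\sum_{e\text{ kept}}(n_e-n_{j,e}),\qquad j=1,2. \tag{9}$$

**Secrecy.** Fix a state sequence, and suppose relay $j$ receives block $t$.

First suppose the epoch of $t$ is eventually dropped, so that $\epsilon=0$. Let $A$ be the relay's earlier receptions in this epoch. By (7), $|A|<r(t)$, and $r(t)$ is the dimension of $V_t$ modulo $V^{\mathrm{old}}$. Hence $v_t\notin V^{\mathrm{old}}+\langle A\rangle$. The relay's forms from this epoch are thus independent modulo $V^{\mathrm{old}}$.

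Otherwise, let $A$ be the relay's earlier receptions in kept epochs and in the current one. Then $|A|\le(3k+1)B\le Q$, and (7) and (9) give

$$\dim V_t-k-|A|=\sum_{e\text{ kept}}(n_e-n_{j,e})-P-\epsilon+r(t)-n_j(t)+1\ge1.$$

Hence $v_t\notin V_0+\langle A\rangle$. The relay's forms from epochs that are not dropped are thus independent modulo $V_0$.

Now take a linear combination of all the relay's forms that lies in $V_0$. The keys of a dropped epoch appear in no other epoch, so the first case forces all coefficients from that epoch to vanish. The second case forces the remaining coefficients to vanish. Secrecy follows from (F2).

**Delay.** Let the destination ignore every dropped epoch with $y_e=n_e$. Such an epoch changes neither the kept keys nor $G+P$. Let $A$ be the on blocks so far in the other epochs, and let $V$ be the source's current space of forms. Let $\delta$ be the codimension of $V\cap\langle A\rangle$ in $V$.

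Initially $\delta=k$, and the destination can decode if $\delta=0$. Drawing a key raises $\delta$ by at most one, and dropping keys does not raise it. By step 3, an on block lowers $\delta$ by one whenever $\delta>0$ and $|A|\le Q$.

We claim that, as long as the destination cannot decode, every epoch boundary has

$$1\le\delta\le k-G-P. \tag{10}$$

This holds initially. If it holds at one boundary, then $G<k$, so at most $k-1$ dropped epochs contribute to $A$. Together with the kept epochs and the next epoch, this gives $|A|\le4kB=Q$ throughout the next epoch. If that epoch is completed and not ignored, it changes $\delta$ by at most $(n_e-\epsilon_e)-y_e$, which proves (10). If the source halts in that epoch, the same count and (8) show that the destination has decoded.

Finally, at every epoch boundary $t\ge D_k$ we have $G+U_j=y(t)-c_j(t)\ge k$ for both $j$. If the destination cannot yet decode, (10) gives

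$$P<k-G\le\min\{U_1,U_2,k\},$$

so the next epoch has $\epsilon=1$. After $k$ such epochs, (10) is impossible. The destination therefore decodes by the end of the $k$-th epoch after the one containing $D_k$. This takes at most $(k+1)B$ on blocks after $D_k$. ∎

## V. Conclusion

For $N\ge T$, we found the exact asymptotic trade-off between delay and relay feedback rate in the two-relay network, under perfect secrecy and zero error. The delay guarantee of [1] requires the full bit per relay per block. Allowing one more on block lowers the rate to the logarithm of the golden ratio. For messages longer than one packet and bounded excess delay, savings begin at block lengths of order $\log T$.

Two questions remain open. Theorem 3 does not attain the trade-off of Theorem 1, and we do not know the shortest blocks that do. We also do not know whether Theorem 2 has an analogue for $R_s\le1$.
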